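\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Le}{\leqslant}
\newcommand{\Ge}{\geqslant}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\ESS}{\mathrm{ESS}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}

\title{Sharp Bias Reduction in KLXX Boltzmann Generators\\ via Level-Set Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

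\begin{abstract}
A Boltzmann generator trained by forward KL on a biased target surrogate inherits the bias. The KLXX loss of Feng, Lai, Qi and Ye adds two log-ratio variations to the forward KL. Their accuracy theorem assumes that a stationary density exists, and bounds its KL error by that of the surrogate minus a term smaller than one. We prove that the stationary density, understood in the subgradient sense, exists and is unique for all coefficients, and we determine the optimal factor by which it contracts the surrogate error, in KL and in every R\'enyi divergence of higher order. At the default coefficients the factor is exactly $1/2$, and the entire right-hand side of the earlier bound can be halved. At the same coefficients the stationary density equals the target whenever the surrogate has effective sample size at least $1/2$, and this threshold is also optimal. The default lies on a phase boundary: with any smaller weight on the pushforward samples, there is neither a uniform contraction nor a recovery threshold. We also prove convergence of implicit Fisher--Rao steps when the surrogate changes at every step, and we verify the bounded-weight hypothesis in the error analysis of the staged generator. The results concern population losses in density space and do not depend on the dimension or on the shape of the target.
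\end{abstract}

\section{Introduction}
\label{sec: intro}

Many equilibrium computations in statistical physics and molecular simulation reduce to averages under a density $\pi\propto\exp(-U)$ on $\R^d$. A Boltzmann generator \citep{noe2019} approximates $\pi$ by the pushforward $\nu$ of a simple source under a normalizing flow, and corrects the remaining discrepancy with the importance weight $w=\pi/\nu$. The forward KL divergence $\KL(\pi\|\nu)$ is a natural training loss, since it penalizes missing mass. It is an expectation under $\pi$, however, so in practice it is evaluated on a \emph{target surrogate} $\tilde\pi$ produced by a short simulation. The minimizer is then $\tilde\pi$, and the trained model has error $\KL(\pi\|\tilde\pi)$.

\citet{feng2026} address this bias with the KLXX loss. For a weighting distribution $\omega$, their \emph{log-ratio variation} is $\X_\omega=\E_{x,y\sim\omega}|\log w(x)-\log w(y)|$. With a biased surrogate the loss reads
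\begin{equation}
\tilde{\mathcal L}[\nu]=\E_{\tilde\pi}[\log w]+\lambda\,\X_{\tilde\pi}+\vartheta\,\X_{\xi},
\qquad \xi=\alpha\hat\pi+\beta\nu ,
\label{eq: loss}
\end{equation}
where $\lambda,\vartheta,\alpha,\beta\Ge0$ and $\alpha+\beta=1$. The density $\hat\pi$ comes from a mode search called quench and temper (QT). The copy of $\nu$ inside $\xi$ is detached, meaning that it is frozen when the gradient is taken. The default coefficients are $(\lambda,\vartheta,\alpha,\beta)=(1,1,\frac12,\frac12)$. Theorem~1 of \citet{feng2026} states that a positive stationary density $\nu_\star$, if it exists and its weight $w_\star=\pi/\nu_\star$ is integrable under $\tilde\pi$ and $\xi$, satisfies
\begin{equation}
\KL(\pi\|\nu_\star)\Le\KL(\pi\|\tilde\pi)-\delta ,
\label{eq: old}
\end{equation}
where
\begin{equation}
\delta:=\lambda\,\E_{x,y\sim\tilde\pi}|w_\star(x)-w_\star(y)|+\vartheta\,\E_{x,y\sim\xi}|w_\star(x)-w_\star(y)| .
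\label{eq: delta}
\end{equation}

This result leaves three questions. First, the existence of $\nu_\star$ is assumed and its uniqueness is not addressed. Second, as its authors point out, $\delta<1$ for all coefficients, so the guaranteed relative gain is negligible when the surrogate is poor. Third, $\delta$ depends on the unknown $\nu_\star$ and vanishes when $\nu_\star=\pi$, so \eqref{eq: old} cannot show that the bias has been removed.

We answer all three by integrating the stationarity equation over the level sets of $w_\star$. This reduces a nonlocal equation to one scalar balance per level, governed mainly by the \emph{feedback strength}
\begin{equation}
a:=2\vartheta\beta ,
\label{eq: a}
\end{equation}
which equals $1$ at the default coefficients. The paper makes four contributions.

\begin{enumerate}
\setlength{\itemsep}{0pt}
\item We prove that there is exactly one stationary density for all coefficients and all positive surrogates, and we express its error in terms of $\pi$, $\tilde\pi$ and $\hat\pi$ alone (Theorem~\ref{thm: exist}). No integrability hypothesis is needed.

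\item Our main result, Theorem~\ref{thm: main}, identifies for all coefficients the smallest $\kappa$ such that $\KL(\pi\|\nu_\star)\Le\kappa\,\KL(\pi\|\tilde\pi)$ always holds. It is $1$ for $a<1$, exactly $\frac12$ for $a=1$, and at most $1/(1+a)$ for $a>1$. The same constant is optimal for R\'enyi divergences. At the default coefficients, \eqref{eq: old} improves to
\begin{equation}
\KL(\pi\|\nu_\star)\Le\tfrac12\bigl(\KL(\pi\|\tilde\pi)-\delta\bigr).
\label{eq: half}
\end{equation}

\item For $a\Ge1$ we prove that $\nu_\star=\pi$ as soon as the effective sample size (ESS) of the surrogate reaches $1/(2\lambda)$, and that no lower threshold suffices. We also bound the error through the QT distribution, uniformly in the surrogate (Theorem~\ref{thm: exact}).

\item We extend the recovery result to implicit training steps with a changing surrogate (Theorem~\ref{thm: training}). For the staged generator, we obtain a sampling error bound in which the surrogate ESS replaces the assumption of bounded stage weights (Corollary~\ref{cor: propagation}).
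\end{enumerate}

Section~\ref{sec: stationary} defines stationary densities and discusses earlier work. Section~\ref{sec: analysis} states the results on the stationary density, which Appendices~\ref{app: exist}--\ref{app: exact} prove. Section~\ref{sec: training} treats changing surrogates, with the proof in Appendix~\ref{app: exact}. Section~\ref{sec: generator} treats the staged generator, with the proof in Appendix~\ref{app: propagation}. Section~\ref{sec: conclusions} concludes.

\section{Stationary densities of the KLXX loss}
\label{sec: stationary}

\subsection{One equation, with ties allowed}

Throughout, $\pi$ and $\tilde\pi$ are positive probability densities on $\R^d$, and $\hat\pi$ is any probability density. Densities that agree almost everywhere are identified, sets are Borel, and $\mu(A)=\int_A\mu\D x$. We measure error by the R\'enyi divergences
\[
D_\gamma(\pi\|\nu)=\frac1{\gamma-1}\log\E_\nu[w^\gamma]\quad(1<\gamma<\infty),\qquad
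D_1=\KL,\qquad D_\infty(\pi\|\nu)=\log\lVert w\rVert_\infty ,
\]
which are nondecreasing in $\gamma$ \citep{vanerven2014}. The population ESS of a density $\mu$ is
\[
\ESS(\mu):=\Bigl(\int\frac{\pi^2}{\mu}\D x\Bigr)^{-1}=e^{-D_2(\pi\|\mu)}\in[0,1].
\]
Unlike the ESS of a finite sample, it accounts for modes that $\mu$ almost never visits.

A \emph{sign kernel} for a positive probability density $\nu$ is a measurable $\sigma:\R^d\times\R^d\to[-1,1]$ such that $\sigma(y,x)=-\sigma(x,y)$, and $\sigma(x,y)=1$ whenever $w(x)>w(y)$. It selects a subgradient of the absolute value for each pair. Put
\begin{equation}
c_\nu(x,y):=2\lambda\,\tilde\pi(x)\tilde\pi(y)+2\vartheta\,\xi(x)\xi(y),\qquad
\mathcal J[\nu,\sigma](x):=\int c_\nu(x,y)\,\sigma(x,y)\D y ,
\label{eq: J}
\end{equation}
with $\xi=\alpha\hat\pi+\beta\nu$. In this notation, the Fisher--Rao gradient of \eqref{eq: loss} computed by \citet{feng2026} is $\nu-\tilde\pi-\mathcal J[\nu,\sigma]$.

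\begin{definition}
A positive probability density $\nu$ is \emph{stationary} if, for some sign kernel $\sigma$ for $\nu$,
\begin{equation}
\nu=\tilde\pi+\mathcal J[\nu,\sigma].
\label{eq: stationary}
\end{equation}
\end{definition}

The fixed-point equation of \citet{feng2026} is \eqref{eq: stationary} with $\sigma(x,y)=\sgn(w(x)-w(y))$ and $\sgn0=0$. Their Appendix~A notes that this is one choice of subgradient. Every solution of their equation is stationary in our sense, so all the bounds below apply to it. The examples that prove optimality solve their equation as well. Other values of $\sigma$ on ties are needed for existence, as Remark~\ref{rem: ties} shows.

\subsection{Comparison to related works}

The closest result is \eqref{eq: old}, and we know of no later improvement of it. Table~\ref{tab: compare} gives the comparison. Related penalties include the log-variance loss \citep{richter2024} and log-dispersion regularization \citep{schopmans2026}. The latter work observes that a dispersion penalty with a fully supported reference vanishes only at the target, and reports experimental gains on biased data. Our question is what happens when such a penalty, at a fixed finite coefficient, competes with a biased likelihood term.

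For a fixed weighting measure, a log-ratio variation is a nonlocal total variation. The reduction of total variation problems to level sets is standard, and so is the fact that a sufficiently strong penalty gives an exactly constant solution \citep{meyer2001,mazon2019}. The cut condition in Lemma~\ref{lem: cut} is a form of the supply--demand theorem, proved for measurable spaces by \citet{lovasz2021}. The principle that a single measure dominated by a submodular set function can be optimal for many divergences at once goes back to \citet{huber1973} and \citet{fujishige1980}; see \citet{chan2025} for a recent extension. Our existence proof borrows the exchange argument of that theory. The additional difficulty here is that the cut weights $c_\nu$ depend on the unknown, so \eqref{eq: stationary} is not the optimality condition of a loss with fixed weighting measures. This dependence is also the source of the contraction.

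To pass from level sets to divergences, we use the variational inequality of \citet{donsker1975} and the argument by which \citet{federer1960} and \citet{mazya1960} derive Sobolev inequalities from isoperimetric ones. The particle estimate in Section~\ref{sec: generator} follows \citet{delmoral2004} and \citet{schweizer2012}. We prove each of these tools in the form needed.

\begin{table}[htb]
\centering
\small
\begin{tabular}{@{}lll@{}}
\toprule
property of $\nu_\star$ & \citet{feng2026} & this paper\\
\midrule
existence & assumed & proved, with uniqueness\\
bound on $\KL(\pi\|\nu_\star)$ & $\KL(\pi\|\tilde\pi)-\delta$ & $\frac12(\KL(\pi\|\tilde\pi)-\delta)$, optimal factor\\
bound on $\lVert w_\star\rVert_\infty$ & none & $\max\{1,(2\,\ESS(\tilde\pi))^{-1/2}\}$\\
$\nu_\star=\pi$ & when $\tilde\pi=\pi$ & when $\ESS(\tilde\pi)\Ge\frac12$, optimal threshold\\
KL bound uniform in $\tilde\pi$ & none & $\frac12\KL(\pi\|\hat\pi)+\log(1+\sqrt2)$\\
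\bottomrule
\end{tabular}
\caption{Guarantees for the stationary density at the default coefficients $(1,1,\frac12,\frac12)$.}
\label{tab: compare}
\end{table}

\section{Analysis of the biased KLXX loss}
\label{sec: analysis}

We first derive the scalar balance that determines the stationary density. The following two subsections deduce the optimal contraction factor and the conditions for exact recovery.

\subsection{Principle of level-set balance}

Let $g(q):=q+2\lambda q(1-q)$. For a set $A$ and $n\in[0,1]$, define
\begin{equation}
\Psi_A(n):=g(\tilde\pi(A))+2\vartheta\,u(1-u)-n,\qquad u=\alpha\hat\pi(A)+\beta n .
\label{eq: Psi}
\end{equation}
Integrate \eqref{eq: stationary} over $A$. Pairs inside $A$ cancel by antisymmetry, and $\sigma\Le1$ on the remaining pairs, so $\Psi_A(\nu(A))\Ge0$. When $A$ is a \emph{level set} $\{w>t\}$, all the remaining pairs have $\sigma=1$. With $n=\nu(A)$, $q=\tilde\pi(A)$ and $h=\hat\pi(A)$, we obtain the \emph{level-set balance}
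\begin{equation}
n=g(q)+2\vartheta\,u(1-u),\qquad u=\alpha h+\beta n .
\label{eq: balance}
\end{equation}

The role of the feedback strength can be read from this identity. Concavity gives $u(1-u)\Ge\beta n(1-n)$, so for every set $A$,
\begin{equation}
\Psi_A(n)\Ge g(\tilde\pi(A))-n^2+(a-1)\,n(1-n).
\label{eq: feedback}
\end{equation}
For $a\Ge1$, every level set therefore satisfies $n^2\Ge g(q)\Ge q$. A level set of surrogate mass $q$ receives mass at least $\sqrt q$. On the logarithmic scale of the KL divergence, this square root becomes a factor $\frac12$.

The balance also determines $\nu$. Define
\begin{equation}
H(A):=\max\{n\in[0,1]:\Psi_A(n)\Ge0\}
\label{eq: H}
\end{equation}
for sets of positive measure, and $H(A):=0$ for null sets. Computing $H(A)$ requires only $\tilde\pi(A)$, $\hat\pi(A)$ and the roots of a polynomial of degree at most two.

\begin{theorem}
\label{thm: exist}
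For all coefficients $(\lambda,\vartheta,\alpha,\beta)$ there is exactly one stationary density $\nu_\star$. For every $t>0$,
\begin{equation}
\int(\pi-t\nu_\star)_+\D x=\max_A\bigl[\pi(A)-tH(A)\bigr]=:\mathcal E(t),
\label{eq: excess}
\end{equation}
and consequently
\begin{equation}
\KL(\pi\|\nu_\star)=\int_0^\infty\frac{\mathcal E(t)-(1-t)_+}{t}\D t .
\label{eq: KL-formula}
\end{equation}
Moreover, $\nu_\star=\pi$ if and only if $\pi(A)\Le H(A)$ for every set $A$.
\end{theorem}

Appendix~\ref{app: exist} contains the proof. Since $H$ is nondecreasing in $\lambda$ and $\vartheta$, raising either coefficient never increases the stationary KL error.

\subsection{Sharp accuracy under biased target surrogate}

The optimal constant is determined by the largest surrogate mass that \eqref{eq: balance} allows on a level set of mass $n$. Since $1-g(q)=(1-q)(1-2\lambda q)$, the set $\{q\in[0,1]:g(q)<1\}$ equals $[0,q_1)$, where $q_1:=1/\max\{1,2\lambda\}$. The function $g$ is an increasing bijection from $[0,q_1)$ to $[0,1)$, and we write $g^{-1}$ for its inverse. For $0<n<1$ put
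\begin{equation}
m=\min\{n,1-n\},\qquad \ell(n):=n-a\,m(1-\beta m),\qquad \Lambda(n):=g^{-1}\bigl(\ell(n)_+\bigr).
\label{eq: Lambda}
\end{equation}
The \emph{contraction factor} is
\begin{equation}
\kappa:=\sup\Bigl\{\frac{\log n}{\log\Lambda(n)}:\ 0<n<1,\ \Lambda(n)>0\Bigr\}.
\label{eq: kappa}
\end{equation}
It depends only on the coefficients. It lies in $(0,1]$, because $\Lambda(n)\Le n$ and $\Lambda(n)>0$ near $n=1$.

\begin{theorem}
\label{thm: main}
Fix any coefficients $(\lambda,\vartheta,\alpha,\beta)$, and let $\nu_\star$ be the stationary density.
\begin{enumerate}[(i)]
\item Let $1\Le\gamma\Le\infty$, and define $s\in[1,\gamma]$ by $1-1/s=\kappa(1-1/\gamma)$. Then
\begin{equation}
D_\gamma(\pi\|\nu_\star)\Le\kappa\,D_s(\pi\|\tilde\pi).
\label{eq: main}
\end{equation}
In particular, $\KL(\pi\|\nu_\star)\Le\kappa\,\KL(\pi\|\tilde\pi)$.

\item The factor is optimal for every target and every order. Given $\pi$ and $0\Le\kappa'<\kappa$, there are $\tilde\pi$ and $\hat\pi$ with $\KL(\pi\|\nu_\star)>\kappa'D_\infty(\pi\|\tilde\pi)$.

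\item We have $\kappa=1$ if $a<1$, and $\kappa=\frac12$ if $a=1$. If $a>1$, then $\kappa\Le1/(1+a)$, with equality when $\lambda=0$.

\item The quantity $\delta$ in \eqref{eq: delta} lies in $[0,1)$, and $\KL(\pi\|\nu_\star)\Le\KL(\pi\|\tilde\pi)+\log(1-\delta)$. If $a\Ge1$ and $\lambda\Ge1$, then \eqref{eq: half} holds.
\end{enumerate}
\end{theorem}

Appendix~\ref{app: main} contains the proof. Part (iv) implies \eqref{eq: old} for all coefficients. When $\kappa<1$ and $\gamma>1$, part (i) improves the order of the divergence as well as its size. At the default coefficients it reads
\[
D_\gamma(\pi\|\nu_\star)\Le\tfrac12\,D_{2\gamma/(\gamma+1)}(\pi\|\tilde\pi).
\]
If the surrogate weight $\pi/\tilde\pi$ has a finite moment of order $4/3$ under $\tilde\pi$, the stationary weight thus has finite variance. If it has a finite second moment, the stationary weight is bounded.

Part (iii) separates the losses studied by \citet{feng2026}. Forward KL, $\KL$+$\X_\pi$ and $\KL$+$\X_\pi$+$\X_{\hat\pi}$ all have $a=0$, so none of them contracts the error uniformly. The pushforward samples, which were introduced to reduce leakage between modes, supply the contraction. The constant is a worst case over $\hat\pi$; Theorem~\ref{thm: exact}(iii) below measures the benefit of a good QT distribution.

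\begin{remark}
\label{rem: sharp}
For $a\Le1$, Appendix~\ref{app: optimal} proves two further optimality statements. First, for each $D>0$ there is a sequence of examples with $\KL(\pi\|\tilde\pi)\to D$, $\KL(\pi\|\nu_\star)\to\kappa D$ and $\delta\to0$. At the default coefficients, \eqref{eq: half} is therefore sharp at every level of surrogate error. Second, the order $s$ cannot be lowered: if $1<s_0<s$, there is a sequence with $D_{s_0}(\pi\|\tilde\pi)\to0$ and $D_\gamma(\pi\|\nu_\star)\to\infty$.
\end{remark}

\subsection{Exact recovery and mode coverage}

In the examples behind the first statement of Remark~\ref{rem: sharp}, the surrogate almost omits one region. A less extreme bias is removed completely.

\begin{theorem}
\label{thm: exact}
Let $\nu_\star$ be the stationary density, and put $\eta:=\min\{1,2\lambda\,\ESS(\tilde\pi)\}$.
\begin{enumerate}[(i)]
\item If $a\Ge1$, then $\nu_\star\Ge\sqrt\eta\,\pi$. In particular, $\nu_\star=\pi$ whenever $2\lambda\,\ESS(\tilde\pi)\Ge1$, for every $\hat\pi$.

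\item Neither condition can be weakened. Let $0\Le\rho<1$, and suppose that $a<1$ or $2\lambda\rho<1$. Then for every $\pi$ there are $\tilde\pi$ and $\hat\pi$ with $\ESS(\tilde\pi)>\rho$ and $\nu_\star\ne\pi$.

\item If $a\Ge1$ and $1\Le\gamma\Le\infty$, then with $s=2/(1+1/\gamma)$,
\begin{equation}
D_\gamma(\pi\|\nu_\star)\Le\tfrac12\,D_s(\pi\,\|\,\alpha\hat\pi+\beta\tilde\pi)+\log(1+\sqrt\alpha).
\label{eq: QT}
\end{equation}

\item If $a>1$, then $\nu_\star\Ge(1-1/a)\,\pi$ for all $\tilde\pi$ and $\hat\pi$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app: exact} contains the proof. Part (iii) requires only that each region be represented by one of the two sample sources. At the default coefficients, the inequality $\alpha\hat\pi+\beta\tilde\pi\Ge\hat\pi/2$ gives, for every surrogate,
\[
\KL(\pi\|\nu_\star)\Le\tfrac12\KL(\pi\|\hat\pi)+\log(1+\sqrt2),
\qquad
\nu_\star\Ge(\sqrt2-1)\sqrt{\ESS(\hat\pi)}\;\pi .
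\]

\begin{remark}
\label{rem: ties}
Take the default coefficients and any $\tilde\pi\ne\pi$ with $\ESS(\tilde\pi)\Ge\frac12$. The only stationary density is $\pi$, at which every pair is tied. Under the convention $\sgn0=0$, equation \eqref{eq: stationary} would then read $\pi=\tilde\pi$. The fixed-point equation assumed in Theorem~1 of \citet{feng2026} therefore has no solution among positive probability densities for any such surrogate. General sign kernels are necessary in this regime.
\end{remark}

\section{Training with a changing surrogate}
\label{sec: training}

KLXX training rebuilds the surrogate from the current model at every step. The level-set argument accommodates this. Start from any probability density $\nu^{0}$ and fix a step size $\tau>0$. At step $k$, choose a positive surrogate $\tilde\pi^{k}$ and a QT density $\hat\pi^{k}$, which may depend on the earlier iterates in any way. The implicit Euler step of the Fisher--Rao flow seeks a positive probability density $\nu^k$, and a sign kernel $\sigma^k$ for it, such that
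\begin{equation}
\frac{\nu^{k}-\nu^{k-1}}{\tau}=\tilde\pi^{k}-\nu^{k}+\mathcal J^{k}[\nu^{k},\sigma^{k}].
\label{eq: step}
\end{equation}
Here $\mathcal J^k$ is \eqref{eq: J} formed with $\tilde\pi^k$ and $\hat\pi^k$.

\begin{theorem}
\label{thm: training}
Each step \eqref{eq: step} has exactly one solution $\nu^k$. Suppose that $a\Ge1$, $0<\eta\Le1$, and $2\lambda\,\ESS(\tilde\pi^{k})\Ge\eta$ for all $k$. Then
\begin{equation}
\int\bigl(\sqrt\eta\,\pi-\nu^{k}\bigr)_+\D x\Le\frac{1+\tau}{1+\tau+k\tau}.
\label{eq: rate}
\end{equation}
\end{theorem}

For $\eta=1$ the left side is the total variation distance. At the default coefficients, the iterates thus converge to the exact target at rate $O(1/k)$ if every surrogate has ESS at least $\frac12$. The surrogates themselves need not converge.

\section{Propagation factor of the staged generator}
\label{sec: generator}

The staged generator of \citet{feng2026} passes through positive densities $\pi_0,\dots,\pi_K$. Stage $k$ has a fixed invertible map $G_k$, a proposal $\nu_k=(G_k^{-1})_\#\pi_{k-1}$, a weight $w_k=\pi_k/\nu_k$, and a $\pi_k$-invariant Markov kernel $Q_k$. Inference starts from $N$ independent draws from $\pi_0$. At stage $k$ the particles are mapped by $G_k^{-1}$, resampled multinomially with weights $w_k$, and moved independently by $Q_k$. Let $\pi_k^N$ be the resulting empirical measure, and write $\mu\langle\varphi\rangle=\int\varphi\D\mu$.

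Theorem~2 of \citet{feng2026} bounds the mean squared error of a bounded observable $\varphi$ by
\[
\frac{\osc(\varphi)^2}{4N}\Bigl(\sum_{k=0}^K\ \prod_{j=k+1}^K3\lVert w_j\rVert_\infty\Bigr)^2,
\]
where $\osc(\varphi)=\operatorname{ess\,sup}\varphi-\operatorname{ess\,inf}\varphi$. The suprema are assumed finite there. Theorem~\ref{thm: exact}(i) bounds them when the stages are trained to stationarity.

\begin{corollary}
\label{cor: propagation}
Let $a\Ge1$. Suppose each $\nu_j$ is the stationary density for the target $\pi_j$, a surrogate $\tilde\pi_j$ and any QT density. Put $\eta_j:=\min\{1,2\lambda\,\ESS(\tilde\pi_j)\}$, with the ESS taken against $\pi_j$, and assume $\eta_j>0$. Then for every bounded $\varphi$ and every $N\Ge1$,
\begin{equation}
\E\Bigl[\bigl(\pi_K^N\langle\varphi\rangle-\pi_K\langle\varphi\rangle\bigr)^2\Bigr]
\Le\frac{2\osc(\varphi)^2}{N}\sum_{k=0}^K\ \prod_{j=k+1}^K\frac1{\sqrt{\eta_j}} .
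\label{eq: propagation}
\end{equation}
\end{corollary}

The removal of the square and of the factors $3$ comes from the standard analysis of unnormalized particle measures \citep{delmoral2004,schweizer2012}. The new input is the bound $\lVert w_j\rVert_\infty\Le\eta_j^{-1/2}$. \citet{feng2026} use a product of reciprocal square roots of ESS values as a diagnostic. Corollary~\ref{cor: propagation} shows that products of this form, evaluated on the surrogates, bound the error of stationary stages.

\section{Conclusions}
\label{sec: conclusions}

The biased KLXX loss has a unique stationary density, and the worst-case ratio of its error to the surrogate error is the constant \eqref{eq: kappa}. A uniform contraction occurs exactly when $2\vartheta\beta\Ge1$. At the default coefficients the KL error is at least halved, and it vanishes once the surrogate ESS reaches $\frac12$. Both constants are optimal.

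Like \eqref{eq: old}, these results concern exact expectations and unconstrained densities. They do not show that a flow of finite capacity, trained on finite batches, reaches $\nu_\star$. In particular, a region of very small mass may never appear in a batch, and a sample ESS does not certify the population ESS that our hypotheses use. A version of the level-set balance that includes sampling and approximation errors remains open.

\begin{thebibliography}{99}

\bibitem[Chan and Ma(2025)]{chan2025}
T-H.~H. Chan and S.~Ma.
Density decomposition in dual-modular optimization: Markets, fairness, and contracts.
arXiv:2505.19499, 2025.

\bibitem[Del~Moral(2004)]{delmoral2004}
P.~Del~Moral.
\emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with Applications}.
Springer, 2004.

\bibitem[Donsker and Varadhan(1975)]{donsker1975}
M.~D. Donsker and S.~R.~S. Varadhan.
Asymptotic evaluation of certain Markov process expectations for large time, I.
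\emph{Communications on Pure and Applied Mathematics}, 28:1--47, 1975.

\bibitem[Federer and Fleming(1960)]{federer1960}
H.~Federer and W.~H. Fleming.
Normal and integral currents.
\emph{Annals of Mathematics}, 72:458--520, 1960.

\bibitem[Feng et~al.(2026)]{feng2026}
Q.~Feng, R.~Lai, D.~Qi, and X.~Ye.
Mode coverage in normalizing flow Boltzmann generators via log-ratio variation.
arXiv:2609.09473, 2026.

\bibitem[Fujishige(1980)]{fujishige1980}
S.~Fujishige.
Lexicographically optimal base of a polymatroid with respect to a weight vector.
\emph{Mathematics of Operations Research}, 5:186--196, 1980.

\bibitem[Huber and Strassen(1973)]{huber1973}
P.~J. Huber and V.~Strassen.
Minimax tests and the Neyman--Pearson lemma for capacities.
\emph{Annals of Statistics}, 1:251--263, 1973.

\bibitem[Lov\'asz(2021)]{lovasz2021}
L.~Lov\'asz.
Flows on measurable spaces.
\emph{Geometric and Functional Analysis}, 31, 2021. arXiv:2008.10101.

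\bibitem[Maz\'on et~al.(2019)]{mazon2019}
J.~M. Maz\'on, M.~Solera, and J.~Toledo.
$(BV,L^p)$-decomposition, $p=1,2$, of functions in metric random walk spaces.
arXiv:1907.10650, 2019.

\bibitem[Maz'ya(1960)]{mazya1960}
V.~G. Maz'ya.
Classes of domains and imbedding theorems for function spaces.
\emph{Soviet Mathematics Doklady}, 1:882--885, 1960.

\bibitem[Meyer(2001)]{meyer2001}
Y.~Meyer.
\emph{Oscillating Patterns in Image Processing and Nonlinear Evolution Equations}.
American Mathematical Society, 2001.

\bibitem[No\'e et~al.(2019)]{noe2019}
F.~No\'e, S.~Olsson, J.~K\"ohler, and H.~Wu.
Boltzmann generators: Sampling equilibrium states of many-body systems with deep learning.
\emph{Science}, 365:eaaw1147, 2019.

\bibitem[Richter and Berner(2024)]{richter2024}
L.~Richter and J.~Berner.
Improved sampling via learned diffusions.
In \emph{International Conference on Learning Representations}, 2024.

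\bibitem[Sason and Verd\'u(2016)]{sason2016}
I.~Sason and S.~Verd\'u.
$f$-divergence inequalities.
\emph{IEEE Transactions on Information Theory}, 62:5973--6006, 2016.

\bibitem[Schopmans et~al.(2026)]{schopmans2026}
H.~Schopmans, C.~von Klitzing, and P.~Friederich.
Efficient training of Boltzmann generators using off-policy log-dispersion regularization.
arXiv:2602.03729, 2026.

\bibitem[Schweizer(2012)]{schweizer2012}
N.~Schweizer.
Non-asymptotic error bounds for sequential MCMC and stability of Feynman--Kac propagators.
arXiv:1204.2382, 2012.

\bibitem[van Erven and Harremo\"es(2014)]{vanerven2014}
T.~van Erven and P.~Harremo\"es.
R\'enyi divergence and Kullback--Leibler divergence.
\emph{IEEE Transactions on Information Theory}, 60:3797--3820, 2014.

\end{thebibliography}

\appendix

\section{Proof of existence, uniqueness, and the error formula}
\label{app: exist}

To cover the implicit step \eqref{eq: step} as well, we prove Theorem~\ref{thm: exist} for the more general equation
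\begin{equation}
\nu=\mu+\mathcal J[\nu,\sigma],
\label{eq: general}
\end{equation}
where $\mu$ is any positive probability density. Within this appendix, accordingly,
\[
\Psi_A(n)=\mu(A)+2\lambda\,\tilde\pi(A)\tilde\pi(A^c)+2\vartheta\,u(1-u)-n,\qquad u=\alpha\hat\pi(A)+\beta n,
\]
and $H$ is defined from this $\Psi$ as in \eqref{eq: H}. Theorem~\ref{thm: exist} is the case $\mu=\tilde\pi$.

\subsection{Cuts and tight sets}

For a probability density $\nu$, not necessarily positive, put
\[
C_\nu(A):=\iint_{A\times A^c}c_\nu(x,y)\D x\D y,\qquad
\Delta_\nu(A):=\mu(A)+C_\nu(A)-\nu(A)=\Psi_A(\nu(A)).
\]
Call $A$ \emph{tight} for $\nu$ if $\Delta_\nu(A)=0$. The sets $\emptyset$ and $\R^d$ are tight, and every tight set satisfies $\nu(A)\Ge\mu(A)$. We record three further facts.

First, $\Psi_A$ is concave, and $\Psi_A(0)\Ge\mu(A)>0$ unless $A$ is null. For non-null $A$ it is therefore positive on $[0,H(A))$ and negative on $(H(A),1]$. For every $A$ it follows that
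\begin{equation}
\Delta_\nu(A)\Ge0\iff\nu(A)\Le H(A),\qquad\qquad
\Delta_\nu(A)=0\ \Longrightarrow\ \nu(A)=H(A).
\label{eq: interval}
\end{equation}
Second, the symmetry of $c_\nu$ gives
\begin{equation}
\Delta_\nu(A)+\Delta_\nu(B)-\Delta_\nu(A\cup B)-\Delta_\nu(A\cap B)
=2\iint_{(A\setminus B)\times(B\setminus A)}c_\nu\Ge0 .
\label{eq: submodular}
\end{equation}
Third, $\Delta_\nu(A)$ is a polynomial in $\mu(A),\tilde\pi(A),\hat\pi(A),\nu(A)$, and these measures are absolutely continuous with respect to $\pi$. Hence $\Delta_\nu(A_j)\to\Delta_\nu(A)$ whenever $\pi(A_j\triangle A)\to0$.

\begin{lemma}
\label{lem: cut}
A positive probability density $\nu$ solves \eqref{eq: general} for some sign kernel if and only if $\Delta_\nu(A)\Ge0$ for every set $A$ and every level set $\{w>t\}$, $t>0$, is tight.
\end{lemma}

\begin{proof}
If \eqref{eq: general} holds, antisymmetry gives $\nu(A)-\mu(A)=\iint_{A\times A^c}c_\nu\sigma\Le C_\nu(A)$. Equality holds when $A$ is a level set.

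For the converse, let $\mathcal S$ be the set of antisymmetric functions in the unit ball of $L^\infty(\R^d\times\R^d)$. It is convex and weak-$*$ compact. Since $c_\nu$ is integrable, the linear map $\sigma\mapsto\mathcal J[\nu,\sigma]$ is continuous from the weak-$*$ topology to the weak topology of $L^1(\R^d)$. The image of $\mathcal S$ is thus convex and weakly compact. For $f\in L^\infty(\R^d)$, let $\sigma_f(x,y)=\sgn(f(x)-f(y))\in\mathcal S$. Then
\begin{align*}
\int f\,\mathcal J[\nu,\sigma_f]\D x
&=\iint c_\nu(x,y)\,\bigl(f(x)-f(y)\bigr)_+\D x\D y
=\int_\R C_\nu(\{f>t\})\D t\\
&\Ge\int_\R(\nu-\mu)(\{f>t\})\D t=\int f\,(\nu-\mu)\D x ,
\end{align*}
where the last step uses that $\nu-\mu$ has total mass zero. No $f$ strictly separates $\nu-\mu$ from the image of $\mathcal S$. By the Hahn--Banach theorem, $\nu-\mu=\mathcal J[\nu,\sigma]$ for some $\sigma\in\mathcal S$.

For a level set $A$, tightness now gives $\iint_{A\times A^c}c_\nu(1-\sigma)=0$. Taking the union over rational levels shows that $\sigma=1$ on $\{w(x)>w(y)\}$, outside a null set of the measure $c_\nu\D x\D y$. Redefining $\sigma$ on that null set and on its reflection produces a sign kernel and does not change $\mathcal J[\nu,\sigma]$.
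\end{proof}

\subsection{Proof of Theorem~\ref{thm: exist}}

We solve the problem on finite partitions and pass to the limit. Uniqueness and the formulas then follow from \eqref{eq: interval}.

\begin{proof}
\emph{Step 1: finite partitions.} Let $\mathcal P_j$ consist of the half-open dyadic cubes of side $2^{-j}$ in $[-j,j)^d$, together with the complement of that box. Let $\mathcal A_j$ be the algebra of unions of these cells. The algebras increase with $j$ and generate the Borel sets.

Consider the probability densities $\nu=r\pi$ such that $r\Ge0$ is constant on each cell and $\Delta_\nu\Ge0$ on $\mathcal A_j$. They form a compact subset of a finite-dimensional simplex. This subset contains the density with the same cell masses as $\mu$, so it is nonempty. Let $\nu_j=r_j\pi$ minimize $\int r^2\pi\D x$ over it. By \eqref{eq: submodular}, the sets in $\mathcal A_j$ that are tight for $\nu_j$ are closed under unions and intersections.

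Let $P,P'$ be cells with $r_j(P)<r_j(P')$. We claim that some tight set $A_{P,P'}\in\mathcal A_j$ contains $P$ but not $P'$. Otherwise, move a small mass $\varepsilon>0$ from $P'$ to $P$, which is possible because $r_j(P')>0$. A set whose mass increases contains $P$ but not $P'$, so it was not tight, and its constraint still holds for small $\varepsilon$. The other constraints still hold by \eqref{eq: interval}. The objective changes by $2\varepsilon(r_j(P)-r_j(P'))+O(\varepsilon^2)<0$, a contradiction.

For $b>0$, the set $A=\{r_j<b\}$ is either empty, or all of $\R^d$, or equal to $\bigcup_{P\subset A}\bigcap_{P'\subset A^c}A_{P,P'}$. In each case it is tight for $\nu_j$.

\emph{Step 2: a weak limit.} Tightness gives $\nu_j(r_j\Ge b)\Le\mu(r_j\Ge b)$, and Markov's inequality gives $\pi(r_j\Ge b)\Le1/b$. Since $\mu\ll\pi$, we get $\sup_j\nu_j(r_j\Ge b)\to0$ as $b\to\infty$. The functions $r_j$ are thus uniformly integrable under $\pi$. By the Dunford--Pettis theorem, a subsequence converges weakly in $L^1(\pi)$ to some $r$. We pass to this subsequence.

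Then $\nu:=r\pi$ is a probability density and $\nu_j(A)\to\nu(A)$ for every $A$. Hence $\Delta_\nu\Ge0$ on $\bigcup_j\mathcal A_j$. Every Borel set can be approximated in $\pi$-measure from this algebra, so $\Delta_\nu(A)\Ge0$, and therefore $\nu(A)\Le H(A)$, for all $A$.

\emph{Step 3: the level sets of the limit are tight.} Fix $b>0$ with $\pi(r=b)=0$, and put $A=\{r<b\}$ and $A_j=\{r_j<b\}$. Among all sets, $A$ maximizes the signed measure $b\pi-\nu$, and $A_j$ maximizes $b\pi-\nu_j$. Also $\nu(A_j)\Le H(A_j)=\nu_j(A_j)$ by \eqref{eq: interval}. Therefore
\[
(b\pi-\nu_j)(A)\Le(b\pi-\nu_j)(A_j)\Le(b\pi-\nu)(A_j)\Le(b\pi-\nu)(A).
\]
The first expression converges to the last, so all three gaps tend to zero. The third gap is $\int_{A\triangle A_j}|b-r|\,\pi\D x$. Since $|b-r|>0$ almost everywhere, this forces $\pi(A\triangle A_j)\to0$. The second gap is $\nu_j(A_j)-\nu(A_j)$, so $\nu_j(A_j)\to\nu(A)$. Passing to the limit in the polynomial identity $\Psi_{A_j}(\nu_j(A_j))=0$ gives $\Delta_\nu(A)=0$.

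Only countably many values of $b$ were excluded, and an increasing limit in $b$ extends tightness of $\{r<b\}$ to them. Letting $b\downarrow0$ shows that $\{r=0\}$ is tight. Hence $\mu(r=0)\Le\nu(r=0)=0$, and $\nu$ is positive. Since $\{w>t\}=\{r<1/t\}$, Lemma~\ref{lem: cut} shows that $\nu$ solves \eqref{eq: general}.

\emph{Step 4: uniqueness and the formulas.} Let $\nu$ be any solution. By Lemma~\ref{lem: cut} and \eqref{eq: interval}, every set $A$ satisfies
\begin{equation}
\pi(A)-tH(A)\Le\pi(A)-t\nu(A)\Le\int(\pi-t\nu)_+\D x ,
\label{eq: chain}
\end{equation}
with equality throughout at $A=\{w>t\}$. This proves \eqref{eq: excess} for every solution.

Let $\nu'$ be a second solution, with weight $w'$. The set $\{w'>t\}$ attains the maximum $\mathcal E(t)$, so it gives equality in \eqref{eq: chain}. It must therefore contain $\{w>t\}$ up to a null set. Exchanging the two solutions and letting $t$ range over the positive rationals gives $w=w'$ almost everywhere.

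Formula \eqref{eq: KL-formula} is a standard integral representation \citep{sason2016}. To verify it, integrate
\[
w\log w-w+1=\int_0^1\frac{(t-w)_+}{t}\D t+\int_1^\infty\frac{(w-t)_+}{t}\D t
\]
against $\nu$, and use $\E_\nu(w-t)_+=\mathcal E(t)$ and $\E_\nu(t-w)_+=\mathcal E(t)-(1-t)$.

Finally, the level sets for $\nu=\pi$ are $\emptyset$ and $\R^d$, which are always tight. By Lemma~\ref{lem: cut} and \eqref{eq: interval}, $\pi$ is the solution if and only if $\pi(A)\Le H(A)$ for all $A$.
\end{proof}

\section{Proof of sharp accuracy under biased target surrogate}
\label{app: main}

We first convert an inequality on level sets into an inequality between divergences. We then apply it to the balance \eqref{eq: balance} and construct matching examples.

\subsection{From level sets to divergences}

Let $\nu$ and $\mu$ be positive probability densities, let $w=\pi/\nu$, and let $b>0$. The Donsker--Varadhan inequality gives
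\begin{equation}
b\,\KL(\pi\|\nu)\Le\KL(\pi\|\mu)+\log\E_\mu[w^b].
\label{eq: DV}
\end{equation}
To check it, assume that the right side is finite and put $v=\min\{w,R\}$ with $R\Ge1$. Then $\log v$ is $\pi$-integrable, since $\E_\pi(\log w)_-=\E_\nu[w(\log w)_-]\Le1/e$. Jensen's inequality gives $\E_\pi\log(v^b\mu/\pi)\Le\log\E_\mu[v^b]$, and \eqref{eq: DV} follows as $R\to\infty$.

\begin{lemma}
\label{lem: transfer}
Let $\nu$ and $\mu$ be positive probability densities, $0<\kappa_0\Le1$ and $M\Ge1$. Suppose that
\[
\mu(w>t)^{\kappa_0}\Le M\,\nu(w>t)\qquad\text{for all }t>0 .
\]
If $1\Le\gamma\Le\infty$ and $1-1/s=\kappa_0(1-1/\gamma)$, then $D_\gamma(\pi\|\nu)\Le\kappa_0D_s(\pi\|\mu)+\log M$.
\end{lemma}

\begin{proof}
We may assume $D_s(\pi\|\mu)<\infty$. Let $f$ be $w$ or a positive power of $\min\{w,R\}$. Each set $\{f>t\}$ is empty or is a level set of $w$. Minkowski's integral inequality, applied to $f=\int_0^\infty\mathbf 1_{\{f>t\}}\D t$, gives
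\begin{equation}
\bigl(\E_\mu[f^{1/\kappa_0}]\bigr)^{\kappa_0}\Le\int_0^\infty\mu(f>t)^{\kappa_0}\D t\Le M\,\E_\nu[f].
\label{eq: sobolev}
\end{equation}
For $\gamma=1$, take $f=w$ and use \eqref{eq: DV} with $b=1/\kappa_0$.

For $\gamma>1$, put $\theta=1-1/\gamma$ and $B=\lVert\pi/\mu\rVert_{L^s(\mu)}$. The exponent conjugate to $s$ is $1/(\kappa_0\theta)$, and $\log B=\kappa_0\theta D_s(\pi\|\mu)$. Suppose first that $\gamma<\infty$. Let $v=\min\{w,R\}$ and $I=\E_\nu[v^\gamma]\in(0,\infty)$. H\"older's inequality and \eqref{eq: sobolev} with $f=v^\gamma$ give
\[
I\Le\E_\pi[v^{\gamma-1}]\Le B\,\bigl(\E_\mu[v^{\gamma/\kappa_0}]\bigr)^{\kappa_0\theta}\Le B\,(MI)^\theta .
\]
Thus $I^{1/\gamma}\Le BM^\theta$. Letting $R\to\infty$ and taking logarithms yields $\theta D_\gamma(\pi\|\nu)\Le\log B+\theta\log M$, which is the claim.

For $\gamma=\infty$, let $A=\{w>t\}$ have positive measure. H\"older's inequality gives
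\[
t\,\nu(A)\Le\pi(A)\Le B\,\mu(A)^{\kappa_0}\Le BM\,\nu(A).
\]
Hence $\lVert w\rVert_\infty\Le BM$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: main}(i), (iii) and (iv)}

\begin{proof}
\emph{Part (i).} Let $A=\{w_\star>t\}$, with $n,q,h,u$ as in \eqref{eq: balance}. If $n\in\{0,1\}$, then $q=n$, because both densities are positive. Otherwise let $m=\min\{n,1-n\}$. Since $0\Le h\Le1$,
\[
\beta m\Le\beta n\Le u\Le1-\beta(1-n)\Le1-\beta m ,
\]
so $u(1-u)\Ge\beta m(1-\beta m)$. The balance gives $0\Le g(q)\Le\ell(n)<1$, and hence $q\Le\Lambda(n)\Le n^{1/\kappa}$ by \eqref{eq: kappa}. In all cases $q^\kappa\Le n$. Lemma~\ref{lem: transfer} with $\mu=\tilde\pi$, $\kappa_0=\kappa$ and $M=1$ proves \eqref{eq: main}.

\emph{Part (iii).} Note that $g^{-1}(y)\sim y/(1+2\lambda)$ as $y\to0$, and that $\ell(n)=(1-a)n+a\beta n^2$ for $n\Le\frac12$. As $n\to0$, we therefore have
\begin{equation}
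\Lambda(n)\sim\frac{1-a}{1+2\lambda}\,n\quad(a<1),\qquad\qquad
\Lambda(n)\sim\frac{\beta}{1+2\lambda}\,n^2\quad(a=1).
\label{eq: asymptotic}
\end{equation}
This gives $\kappa=1$ for $a<1$, and $\kappa\Ge\frac12$ for $a=1$. For $a\Ge1$, the bound $m(1-\beta m)\Ge n(1-n)$ and Bernoulli's inequality give
\[
\ell(n)\Le n\bigl(1-a(1-n)\bigr)\Le n^{1+a}.
\]
Since $\Lambda\Le\ell_+$, it follows that $\kappa\Le1/(1+a)$. If $\lambda=0$, then $\Lambda(n)=1-(1+a)(1-n)+O((1-n)^2)$ as $n\to1$, so the ratio in \eqref{eq: kappa} tends to $1/(1+a)$.

\emph{Part (iv).} Write $n(t),q(t),u(t)$ for the masses of $\{w_\star>t\}$ under $\nu_\star,\tilde\pi,\xi$. The balance gives $q(t)\Le n(t)$, and $\int_0^\infty n(t)\D t=\E_{\nu_\star}[w_\star]=1$. By Tonelli's theorem and the balance,
\[
\delta=\int_0^\infty\bigl[2\lambda q(1-q)+2\vartheta u(1-u)\bigr]\D t=\int_0^\infty(n-q)\D t=1-\E_{\tilde\pi}[w_\star].
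\]
\citet{feng2026} derive this identity under their integrability hypotheses. It shows that $0\Le\delta<1$, and \eqref{eq: DV} with $\mu=\tilde\pi$ and $b=1$ gives the first bound.

Now let $a\Ge1$ and $\lambda\Ge1$. By \eqref{eq: feedback}, we have $3q-2q^2\Le g(q)\Le n^2$ at every level. Every nonincreasing $\phi\Ge0$ satisfies
\[
\int_0^\infty2t\,\phi(t)^2\D t\Le\int_0^\infty2\phi(t)\int_0^t\phi(t')\D t'\D t=\Bigl(\int_0^\infty\phi(t)\D t\Bigr)^2 .
\]
Applying this to $n$ and to $q$ gives
\[
3\,\E_{\tilde\pi}[w_\star^2]=\int_0^\infty2t\cdot3q\D t\Le\int_0^\infty2t\,(n^2+2q^2)\D t\Le1+2(1-\delta)^2 .
\]
Since $e^{-\delta}\Ge1-\delta+\delta^2/2-\delta^3/6$, for $0\Le\delta\Le1$ we have
\[
3e^{-\delta}-1-2(1-\delta)^2\Ge\delta-\tfrac12\delta^2-\tfrac12\delta^3\Ge0 .
\]
Therefore $\E_{\tilde\pi}[w_\star^2]\Le e^{-\delta}$, and \eqref{eq: DV} with $b=2$ gives \eqref{eq: half}.
\end{proof}

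\subsection{Proof of optimality}
\label{app: optimal}

All the examples have the correct shape within each of two regions and differ from the target only in the masses of the regions. Given $\pi$ and $p\in(0,1)$, choose a set $A$ with $\pi(A)=p$. For $v\in[0,1]$ let
\[
\pi^{[v]}:=v\,\pi(\,\cdot\mid A)+(1-v)\,\pi(\,\cdot\mid A^c).
\]

\begin{lemma}
\label{lem: example}
Let $0<n<p<1$ and suppose $q:=\Lambda(n)>0$. Take $\tilde\pi=\pi^{[q]}$ and $\hat\pi=\pi^{[h]}$, where $h=0$ if $n\Le\frac12$ and $h=1$ otherwise. Then $\nu_\star=\pi^{[n]}$, and \eqref{eq: stationary} holds with the sign kernel that vanishes on ties.
\end{lemma}

\begin{proof}
For $\nu=\pi^{[n]}$, the weight is $p/n>1$ on $A$ and $(1-p)/(1-n)<1$ on $A^c$. The mixture is $\xi=\pi^{[u]}$, where $u=\alpha h+\beta n$ equals $\beta m$ or $1-\beta m$. For the kernel that vanishes on ties,
\[
\mathcal J[\nu,\sigma]=\bigl[2\lambda q(1-q)+2\vartheta u(1-u)\bigr]\bigl[\pi(\,\cdot\mid A)-\pi(\,\cdot\mid A^c)\bigr].
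\]
The first bracket is $g(q)-q+am(1-\beta m)=n-q$. Hence $\tilde\pi+\mathcal J[\nu,\sigma]=\nu$.
\end{proof}

The QT density in this lemma vanishes on one region, which is inessential. The function $\Psi_A$ changes sign at $n$, so moving $h$ slightly into $(0,1)$ moves the root only slightly, and the same computation applies at the new root.

\begin{proof}[Proof of Theorem~\ref{thm: main}(ii)]
Choose $n$ with $q=\Lambda(n)>0$ and $\log n/\log q>\kappa'$. Let $p\to1$ in Lemma~\ref{lem: example}. Then
\[
\KL(\pi\|\nu_\star)=p\log\frac pn+(1-p)\log\frac{1-p}{1-n}\longrightarrow\log\frac1n,\qquad
D_\infty(\pi\|\tilde\pi)=\log\frac pq\longrightarrow\log\frac1q .
\]
The claim holds for $p$ close to $1$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem: sharp}]
Let $a\Le1$ and $n\to0$. By \eqref{eq: asymptotic}, $q=\Lambda(n)$ is asymptotic to a positive multiple of $n^{1/\kappa}$.

For the first statement take $p=D/\log(1/q)$, so that $p\to0$ and $p/n\to\infty$. Then $\KL(\pi\|\tilde\pi)=p\log(1/q)+o(1)\to D$ and $\KL(\pi\|\nu_\star)=p\log(1/n)+o(1)\to\kappa D$. Also $1-\delta=\E_{\tilde\pi}[w_\star]\Ge(1-q)(1-p)/(1-n)\to1$.

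For the second, let $\theta=1-1/\gamma$, choose $b$ with $1-1/s_0<b<\kappa\theta$, and take $p=q^b$. Then $pn^{-\theta}\to\infty$, so in particular $p>n$ eventually. We obtain
\[
\E_{\tilde\pi}\bigl[(\pi/\tilde\pi)^{s_0}\bigr]\Le1+q^{s_0b+1-s_0}\longrightarrow1,
\qquad
\lVert w_\star\rVert_{L^\gamma(\nu_\star)}\Ge p\,n^{-\theta}\longrightarrow\infty .\qedhere
\]
\end{proof}

\section{Proof of exact recovery and of training convergence}
\label{app: exact}

Both results rest on one inequality, valid for every set.

\begin{lemma}
\label{lem: ESS}
Let $a\Ge1$ and $0\Le\eta\Le\min\{1,2\lambda\,\ESS(\tilde\pi)\}$. Then $\Psi_A(n)\Ge\eta\,\pi(A)^2-n^2$ for every set $A$ and every $n\in[0,1]$.
\end{lemma}

\begin{proof}
Put $q=\tilde\pi(A)$. By \eqref{eq: feedback} it suffices to show that $g(q)\Ge\eta\,\pi(A)^2$. If $2\lambda q\Ge1$, then $g(q)\Ge1$ and the claim follows. Otherwise $g(q)=2\lambda q+q(1-2\lambda q)\Ge2\lambda q$, and the Cauchy--Schwarz inequality gives $q\Ge\ESS(\tilde\pi)\,\pi(A)^2$.
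\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: exact}]
In parts (i), (iii) and (iv), let $A=\{w_\star>t\}$, with $n,q,h,u$ as in \eqref{eq: balance}. Then $\Psi_A(n)=0$ and $tn\Le\pi(A)$.

\emph{Part (i).} Lemma~\ref{lem: ESS} gives $n\Ge\sqrt\eta\,\pi(A)\Ge\sqrt\eta\,tn$. Hence $A$ is null whenever $\sqrt\eta\,t>1$, which means that $\nu_\star\Ge\sqrt\eta\,\pi$. If $\eta=1$, the two probability densities coincide.

\emph{Part (ii).} In Lemma~\ref{lem: example} we have $\nu_\star\ne\pi$ and
\[
\frac1{\ESS(\tilde\pi)}=\frac{p^2}{q}+\frac{(1-p)^2}{1-q}.
\]
If $a<1$, take $p=2n$ and let $n\to0$. By \eqref{eq: asymptotic} the ESS tends to $1$. If $2\lambda\rho<1$, then $\rho<q_1=\lim_{n\to1}\Lambda(n)$. Fix $n$ with $q=\Lambda(n)>\rho$ and let $p\to1$. The ESS then tends to $q$.

\emph{Part (iii).} Note that $\beta>0$, since $a\Ge1$. Multiplying the balance by $\beta$ gives
\[
u-\alpha h=\beta g(q)+a\,u(1-u)\Ge\beta q+u-u^2 .
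\]
Thus $u^2\Ge y:=\alpha h+\beta q$. Also $\alpha h\Le\sqrt{\alpha y}$, because $\alpha h\Le\alpha$ and $\alpha h\Le y$. Therefore
\[
(1-\alpha)\,n=u-\alpha h\Ge(1-\sqrt\alpha)\sqrt y ,
\]
that is, $\sqrt y\Le(1+\sqrt\alpha)\,n$. Apply Lemma~\ref{lem: transfer} with $\mu=\alpha\hat\pi+\beta\tilde\pi$, $\kappa_0=\frac12$ and $M=1+\sqrt\alpha$.

\emph{Part (iv).} The balance gives $n\Ge2\vartheta u(1-u)\Ge an(1-n)$. If $n>0$, then $n\Ge1-1/a$, and so $t\Le1/n\Le(1-1/a)^{-1}$. This bounds $\lVert w_\star\rVert_\infty$ as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: training}]
Equation \eqref{eq: step} is \eqref{eq: general} with $\mu=(\nu^{k-1}+\tau\tilde\pi^k)/(1+\tau)$ and with $\lambda,\vartheta$ multiplied by $\tau/(1+\tau)$. Appendix~\ref{app: exist} gives existence and uniqueness.

Let $T_k\in[0,1]$ be the left side of \eqref{eq: rate}. Put $A=\{\sqrt\eta\,\pi>\nu^k\}$ and $n=\nu^k(A)$, so that $T_k=\sqrt\eta\,\pi(A)-n$. The set $A$ is a level set of $\pi/\nu^k$. Integrate \eqref{eq: step} over $A$ and apply Lemma~\ref{lem: ESS}, with $\Psi$ as in \eqref{eq: Psi} for $\tilde\pi^k$, $\hat\pi^k$ and the original coefficients. This gives
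\[
n-\nu^{k-1}(A)=\tau\,\Psi_A(n)\Ge\tau\bigl(\eta\,\pi(A)^2-n^2\bigr)\Ge\tau T_k^2 .
\]
Hence $T_{k-1}\Ge\sqrt\eta\,\pi(A)-\nu^{k-1}(A)\Ge T_k+\tau T_k^2$. If $T_k=0$ there is nothing to prove. Otherwise $T_0,\dots,T_k$ are positive, and for $1\Le i\Le k$,
\[
\frac1{T_i}-\frac1{T_{i-1}}\Ge\frac{\tau}{1+\tau T_i}\Ge\frac\tau{1+\tau}.
\]
Summing and using $T_0\Le1$ proves \eqref{eq: rate}.
\end{proof}

\section{Proof of the propagation bound}
\label{app: propagation}

We combine Theorem~\ref{thm: exact}(i) with the martingale decomposition of the unnormalized particle measure, following the scheme of \citet[Sections~2 and~3]{schweizer2012}.

\begin{proof}[Proof of Corollary~\ref{cor: propagation}]
Theorem~\ref{thm: exact}(i) gives $0<w_j\Le\eta_j^{-1/2}$ almost everywhere. Put
\[
M_{i,k}=\prod_{j=i+1}^k\eta_j^{-1/2},\qquad S=\sum_{i=0}^KM_{i,K}.
\]
Since $\eta_j\Le1$, we have $\sum_{i=0}^kM_{i,k}\Le S$ for every $k\Le K$. By induction and the invariance of $Q_k$, the law of each stage-$k$ particle is absolutely continuous with respect to $\pi_k$. Bounds that hold almost everywhere therefore hold almost surely at the particles. In particular the error is at most $\osc(\varphi)$, so we may assume $N\Ge2S$.

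Define the positive operators $L_kf=(w_k\,Q_kf)\circ G_k^{-1}$ and $L_{i,k}=L_{i+1}\cdots L_k$, with $L_{k,k}$ the identity. They satisfy
\[
\pi_i\langle L_{i,k}f\rangle=\pi_k\langle f\rangle,\qquad L_{i,k}1\Le M_{i,k}.
\]
Let $Z_0=1$, $Z_k=Z_{k-1}\,\pi_{k-1}^N\langle L_k1\rangle$ and $\Gamma_k=Z_k\pi_k^N$. Conditionally on the history through stage $k-1$, the number $Z_k$ is fixed and the stage-$k$ particles are independent and identically distributed. The conditional mean of $f$ at each of them is $\pi_{k-1}^N\langle L_kf\rangle/\pi_{k-1}^N\langle L_k1\rangle$. It follows that $\Gamma_i\langle L_{i,k}f\rangle$, for $0\Le i\Le k$, is a martingale with mean $\pi_k\langle f\rangle$.

Let $f,f'$ be bounded, and either equal or both nonnegative. Sum the conditional covariances of the two martingales over the stages, and drop the subtracted products of conditional means, which are nonnegative. The result is
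\begin{equation}
\operatorname{Cov}\bigl(\Gamma_k\langle f\rangle,\Gamma_k\langle f'\rangle\bigr)
\Le\frac1N\sum_{i=0}^k\E\Bigl[Z_i\,\Gamma_i\bigl\langle(L_{i,k}f)(L_{i,k}f')\bigr\rangle\Bigr].
\label{eq: covariance}
\end{equation}
Let $B$ be the smallest constant such that $\E[Z_k\Gamma_k\langle f\rangle]\Le B\,\pi_k\langle f\rangle$ for all $k\Le K$ and all bounded $f\Ge0$. It is finite because $Z_k\Le M_{0,k}$. Taking $f'=1$ in \eqref{eq: covariance} gives $B\Le1+BS/N$, and hence $B\Le2$.

If $|f|\Le1$, then $(L_{i,K}f)^2\Le M_{i,K}\,L_{i,K}|f|$. Taking $f'=f$ in \eqref{eq: covariance} now gives $\operatorname{Var}(\Gamma_K\langle f\rangle)\Le2S/N$.

The case $\osc(\varphi)=0$ is trivial. Otherwise, after an affine change we may assume $|\varphi|\Le1$ and $\osc(\varphi)=2$. Then
\[
\pi_K^N\langle\varphi\rangle-\pi_K\langle\varphi\rangle
=\bigl(\Gamma_K\langle\varphi\rangle-\pi_K\langle\varphi\rangle\bigr)+\pi_K^N\langle\varphi\rangle\bigl(1-\Gamma_K\langle1\rangle\bigr).
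\]
Each term on the right has $L^2$ norm at most $\sqrt{2S/N}$. The mean squared error is thus at most $8S/N=2\osc(\varphi)^2S/N$, which is \eqref{eq: propagation}.
\end{proof}

\end{document}
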